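# Almost everywhere convergence of a block Gauss–Seidel iteration for a class of Riccati equations, and its exceptional set in the critical case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonlinear block Gauss–Seidel iteration for the Riccati equation of transport theory when the initial vector is an arbitrary real vector. We prove that, in exact arithmetic, it converges to the minimal positive solution from almost every initial vector, also in the critical case. For equations of order $n\ge2$, the exceptional initial vectors meet every line with a nonnegative direction in a set of Hausdorff dimension strictly between $0$ and $1$. In the critical case this dimension lies strictly between $1/2$ and $1$.

**Keywords:** nonsymmetric algebraic Riccati equation, block Gauss–Seidel iteration, critical case, Herglotz function, Hausdorff dimension.

## 1. Introduction

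A discretized model of particle transport [11] leads to the nonsymmetric algebraic Riccati equation (NARE)
$$XCX-AX-XD+B=0,\tag{1}$$
with $n\times n$ coefficients $A=\Delta-eq^T$, $B=ee^T$, $C=qq^T$ and $D=\Gamma-qe^T$. Here $e$ is the vector of ones, $\Delta=\operatorname{diag}(\delta_i)$, $\Gamma=\operatorname{diag}(\gamma_i)$, and
$$\delta_i=\frac1{c\omega_i(1+\alpha)},\qquad \gamma_i=\frac1{c\omega_i(1-\alpha)},\qquad q_i=\frac{c_i}{2\omega_i}.$$
The data satisfy $\alpha\in[0,1)$, $c\in(0,1]$, $c_i>0$, $\sum c_i=1$ and $0<\omega_n<\dots<\omega_1<1$.

The minimal positive solution of (1) has entries $u_i^*v_j^*/(\delta_i+\gamma_j)$, where $w^*=(u^*,v^*)$ is the minimal positive solution of
$$R(w)=\begin{bmatrix}u-u\circ Pv-e\\ v-v\circ Qu-e\end{bmatrix}=0,\qquad P_{ij}=\frac{q_j}{\delta_i+\gamma_j},\quad Q_{ij}=\frac{q_j}{\gamma_i+\delta_j};\tag{2}$$
see [15]. The Jacobian $R'(w^*)$ is an irreducible M-matrix. It is singular exactly in the *critical case* $(\alpha,c)=(0,1)$ [7, 8].

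Bai, Gao and Lu [3] introduced the nonlinear block Gauss–Seidel (NBGS) iteration
$$u^{(k+1)}=\frac{e}{e-Pv^{(k)}},\qquad v^{(k+1)}=\frac{e}{e-Qu^{(k+1)}},\tag{3}$$
and proved that it increases to $w^*$ from $v^{(0)}=0$. Guo and Lin [8] found its asymptotic rate, which is sublinear in the critical case. Poloni [16, Theorem 9] proved convergence of a general family of splitting iterations from any $w^{(0)}$ with $0\le w^{(0)}\le w^*$ and $R(w^{(0)})\le0$. Recent work on Newton-type methods makes the same kind of assumption [14]. Apart from local statements, all convergence theorems for (3) known to us start in the box $[0,w^*]$.

For problems in or near the critical case one can shift the equation [10], or use the hybrid method of Yu, Dong, Wen and Chen [18], which follows NBGS steps by Newton steps and a double Newton step. The analysis in [18] rests on the invariance of the box. In the critical case, however, a double step from an interior point leaves the box unless it is exact (see the remark ending Section 4). This suggests our question: *what does the NBGS iteration do outside the box?* There its denominators can vanish or change sign, and no invariant order interval confines it.

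Fix $\bar v\in\mathbb R^n$ and a direction $d\ge0$, $d\ne0$, and start (3) at $v^{(0)}=\bar v+td$. Division by zero occurs for only countably many $t$. Let $E$ be the set of the remaining $t$ for which (3) does not converge to $w^*$. We prove the following.

* $E$ has measure zero for all admissible data. Hence (3) converges to $w^*$ from almost every real vector (Theorem 3).
* Outside the critical case, $\dim E\le \log n^2/\log(n^2/\rho)<1$, where $\rho$ is the local convergence factor of (3) (Theorem 4).
* If $n\ge2$, the values of $t$ that give bounded nonconvergent sequences form a set of positive dimension (Theorem 6).
* If $n\ge2$ and $(\alpha,c)=(0,1)$, then $\tfrac12<\dim E<1$ (Theorems 8 and 12).

Our tools come from several sources. Invariance of the upper half-plane is standard for the quadratic equations of random matrix theory, where the spectral parameter is nonreal [2, 9]. We combine it with Boole's identity [5] and the related invariance of Cauchy laws [13]. The threshold $1/2$ is familiar from parabolic Fuchsian groups and rational maps [1, 4], and bounding a dimension by mean porosity follows [12, 17]. Those dynamical results concern conformal maps of one variable. The work here is to obtain the corresponding estimates for the $n$-dimensional map (3), which has poles and points of indeterminacy.

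Section 2 proves almost everywhere convergence. Section 3 constructs nonconvergent sequences, Section 4 treats the critical case, and Section 5 gives an example.

**Notations.** Products, quotients, powers and inequalities of vectors are entrywise, and $x_\pm$ are the positive and negative parts of $x$. We write $\|\cdot\|$ for the maximum norm, $|S|$ for Lebesgue measure and $\dim$ for Hausdorff dimension. A dot denotes $d/dt$. The relation $f\lesssim g$ means $f\le Kg$ with $K$ depending only on $P$ and $Q$, and $f\asymp g$ means $f\lesssim g\lesssim f$.

## 2. The NBGS iteration from an arbitrary initial vector

We count half-steps. Put $x^0=v^{(0)}$, $x^{2k-1}=u^{(k)}$ and $x^{2k}=v^{(k)}$. Let $(P_k,x_*^k)$ be $(P,v^*)$ for even $k$ and $(Q,u^*)$ for odd $k$. Then (3) reads
$$y^k=P_kx^k,\qquad x^{k+1}=\frac{e}{e-y^k}.\tag{4}$$
We first record two standard facts.

**Lemma 1.** *If $x^k\le x_*^k$ for some $k$, then $0<x^l\le x_*^l$ for all $l>k$, and (3) converges to $w^*$.*

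*Proof.* We have $e-y^k\ge e/x_*^{k+1}$, so $0<x^{k+1}\le x_*^{k+1}$. The maps (4) are increasing on these boxes. The later iterates therefore lie between $w^*$ and a delayed copy of the sequence started at zero, which converges to $w^*$ by [3]. ∎

By a *Herglotz function* we mean a nonconstant real rational function that maps the upper half-plane into itself. These are exactly the nonconstant functions
$$f(t)=\mu_0t+f_0+\sum_{l=1}^N\frac{\mu_l}{t_l-t},\qquad \mu_0\ge0,\quad \mu_l>0,\quad f_0,t_l\in\mathbb R,\tag{5}$$
with distinct $t_l$. They have positive derivative between their poles.

**Lemma 2.** *Let $f$ be given by (5).*

*(i) (Boole [5]) If $\mu_0=0$ and $\varepsilon>0$, each of the sets $\{f>f_0+\varepsilon\}$ and $\{f<f_0-\varepsilon\}$ consists of $N$ intervals of total length $\varepsilon^{-1}\sum_l\mu_l$.*

*(ii) If $f$ has no pole in $(t-\ell,t+\ell)$, then for $0<|s-t|<\ell$ and $0<r\le\ell$,*
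$$\frac{\dot f(t)}{1+|s-t|/\ell}\le\frac{f(s)-f(t)}{s-t}\le\frac{\dot f(t)}{1-|s-t|/\ell},$$
$$\operatorname{Im}f(t+\mathrm ir)\ge\tfrac12r\dot f(t),\qquad |f(t+\mathrm ir)-f(t)|\le r\dot f(t).$$

Part (ii) is checked term by term in (5).

From now on $x^0=\bar v+td$, with $d\ge0$ scaled so that $Pd\ge e$. The entries of $y^0$ are Herglotz functions of $t$. This class is closed under positive combinations and under $f\mapsto1/(1-f)$. So all entries of $x^k$ and $y^k$, $k\ge1$, are Herglotz functions. The iteration breaks down only at their countably many poles.

Define a reference sequence by $z^1=0$ and $z^{k+1}=e/(e-P_kz^k)$. By monotonicity and Lemma 1, $z^k\le z^{k+2}<x_*^k$ and $x_*^k-z^k\to0$. Put also
$$m^1=\frac e{Pd},\qquad m^{k+1}=(z^{k+1})^2\circ P_km^k.$$
Neither sequence depends on $\bar v$.

**Theorem 3.** *For all $k\ge1$, $1\le i\le n$ and $\varepsilon>0$,*
$$\big|\{t:x_i^k>z_i^k+\varepsilon\}\big|=\big|\{t:x_i^k<z_i^k-\varepsilon\}\big|=\frac{m_i^k}{\varepsilon}\le\frac{z_i^{k+2}-z_i^k}{\varepsilon}.\tag{6}$$
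*Consequently $|E|=0$, and (3) is well defined and converges to $w^*$ for almost every $v^{(0)}\in\mathbb R^n$.*

*Proof.* Induction in (4) gives $x^k=z^k-m^k/t+O(t^{-2})$ as $t\to\infty$. So $x_i^k$ has the form (5) with $\mu_0=0$, $f_0=z_i^k$ and $\sum_l\mu_l=m_i^k$. Lemma 2(i) gives the equalities in (6).

Next, $m^1\le e\le z^3-z^1$, and
$$z^{k+3}-z^{k+1}=z^{k+3}\circ z^{k+1}\circ P_k(z^{k+2}-z^k)\ge(z^{k+1})^2\circ P_k(z^{k+2}-z^k).$$
Hence $m^k\le z^{k+2}-z^k$ for all $k$.

This bound telescopes to $\sum_km^k\le u^*+v^*$. By the Borel–Cantelli lemma, $x^k(t)-z^k\to0$ for almost every $t$. Fubini's theorem gives the statement in $\mathbb R^n$. ∎

Let $\rho$ be the spectral radius of the positive matrix $\operatorname{diag}(v^*)^2Q\operatorname{diag}(u^*)^2P$. This is the block Gauss–Seidel matrix of $R'(w^*)$. Thus $\rho=1$ in the critical case and $\rho<1$ otherwise.

**Theorem 4.** *If $(\alpha,c)\ne(0,1)$, then $\dim E\le\log n^2/\log(n^2/\rho)$.*

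*Proof.* Since $z^k\le x_*^k$, we have $\|m^{2k}\|\lesssim\rho^k$. By induction, each entry of $x^k$ has degree at most $n^{k-1}$. So $\{t:|x_i^{2k}-z_i^{2k}|>\varepsilon\}$ consists of at most $2n^{2k}$ intervals of total length $\lesssim\rho^k/\varepsilon$.

For $0<s<1$, Hölder's inequality bounds the sum of the $s$-th powers of their lengths by a constant times $(n^{2(1-s)}\rho^s)^k$. This is summable when $s$ exceeds the stated bound. Every $t\in E$ lies in infinitely many of these sets for some $i$ and some rational $\varepsilon$, because $v^{(k)}\to v^*$ would imply $u^{(k)}\to u^*$. ∎

**Remark.** If the other data are fixed and $c\to0$, then $\rho=O(c^2)$, so the bound tends to zero.

## 3. Nonconvergent NBGS sequences

In this section $n\ge2$. The columns of $P$ and $Q$ are strictly decreasing. So there is $\beta\in(0,1)$ such that $x>0$ and $y=P_kx$ imply
$$y_1>y_2>\dots>y_n>0,\qquad y_2\le\beta^2y_1.\tag{7}$$
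Call an open interval a *$k$-gap* if every entry of $y^k$ is finite on it and increases from $-\infty$ to $+\infty$. The real line is a $0$-gap.

**Lemma 5.** *Let $G=(p,p')$ be a $k$-gap. There are points $p_1>p_2'>p_2>p_3'>p_3>\cdots$ in $G$ such that:*

*(i) $x^{k+1},\dots,x^{k+j}$ are finite and positive on $(p,p_j)$;*

*(ii) for $j\ge2$, the interval $G_j=(p_j,p_j')$ is a $(k+j)$-gap, and on it $x^{k+j}$ is finite with signs $(-,+,\dots,+)$.*

*Proof.* As $t\downarrow p$ we have $x^{k+1}\to0$. By Lemma 1, each $y^{k+j}$ with $j\ge1$ then tends to a finite limit less than $e$.

Let $p_1$ be the first point of $G$ at which an entry of $y^k$ equals $1$. Then (i) holds for $j=1$, and an entry of $x^{k+1}$ tends to $+\infty$ as $t\uparrow p_1$.

Suppose $p_{j-1}$ has the corresponding two properties. On $(p,p_{j-1})$ every entry of $y^{k+j-1}$ increases from below $1$ to $+\infty$. By (7) the first entry reaches $1$ first, at a point $p_j$, and the second does so next, at a point $p_j'$. This continues the induction and gives the signs in (ii).

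On $G_j$, the entry $x_1^{k+j}$ tends to $-\infty$ at the left end, and $x_2^{k+j}$ tends to $+\infty$ at the right end. All other endpoint limits of the entries are finite. Hence $G_j$ is a $(k+j)$-gap. ∎

Let $\mathbf j=(j_1,j_2,\dots)$ be any sequence of integers $j_l\ge3$, and put $k_m=j_1+\dots+j_m$. Starting from $\mathbb R$, choose the subgaps with indices $j_1,j_2,\dots$ in turn. Each has compact closure in its predecessor, so we can pick a point $t(\mathbf j)$ common to all of them.

At $t(\mathbf j)$ the vectors $x^{k_m}$, $m\ge1$, have signs $(-,+,\dots,+)$, and all other $x^k$, $k\ge1$, are positive. The NBGS sequence does not converge: a limit would solve (2) and so have no zero entry, whereas $x_1^{k_m}<0<x_1^{k_m+2}$ for every $m$.

These sequences are uniformly bounded:
$$\|x^k(t(\mathbf j))\|\le K_0\qquad(k\ge1),\tag{8}$$
where $K_0$ depends only on $P$ and $Q$. If $x^k>0$, this follows from $y_2^k<1$. If $k=k_m$, there are two cases.

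* If $y_1^{k-1}\ge1/\beta$, then $|x_1^k|\le\beta/(1-\beta)$, and $y^k<e$ bounds the other entries.
* Otherwise (7) gives $0<x_i^k\le1/(1-\beta)$ for $i\ge2$. Moreover $y^k$ has a positive entry, since otherwise $x^{k+1}\le e\le x_*^{k+1}$ and Lemma 1 would give convergence. This bounds $|x_1^k|$.

Say that $t$ has a *block of length $j$ after $k$* if $x^{k+1},\dots,x^{k+j-1}$ are positive at $t$, and if $\|x^l\|\le K_0$ and $x^l\not\le x_*^l$ for $k<l\le k+j$. Let $\Lambda_j\ge2$, $j\ge3$, be numbers such that every such block satisfies
$$\|\dot y^{k+j}(t)\|\le\Lambda_j\|\dot y^k(t)\|.\tag{9}$$
Since $\dot y^{l}=P_l\big((x^l)^2\circ\dot y^{l-1}\big)$, one can always take $\Lambda_j=K_1^j$ with $K_1\lesssim1$.

**Theorem 6.** *Let $n\ge2$. If (9) holds and $\sum_{j=3}^J\Lambda_j^{-s}\ge1$, then the $t$ for which (3) is well defined, bounded and nonconvergent form a set of dimension at least $s$. In particular, this dimension has a positive lower bound depending only on $P$ and $Q$.*

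*Proof.* Take two distinct sequences in $\{3,\dots,J\}^{\mathbb N}$ that agree in their first $m$ terms, with $j_{m+1}<j'_{m+1}$. Put $k=k_m+j_{m+1}$.

By Lemma 5, the vectors $x^1,\dots,x^{k-1}$ are finite, hence increasing, on the segment joining $t(\mathbf j)$ and $t(\mathbf j')$. So (8) and $x^l\not\le x_*^l$ hold for $1\le l<k$ on the whole segment. Each of its points therefore has consecutive blocks of lengths $j_1,\dots,j_m$, and on the segment
$$\|\dot y^{k-1}\|\le K_1^J\,\|Pd\|\,\Lambda_{j_1}\cdots\Lambda_{j_m}.$$

At the two endpoints $x_1^k$ has opposite signs and modulus at most $K_0$. Thus the values of $y_1^{k-1}$ there differ by at least $2/K_0$, and
$$|t(\mathbf j)-t(\mathbf j')|\ge\text{const}\cdot(\Lambda_{j_1}\cdots\Lambda_{j_m})^{-1}.$$

Give the sequence space the metric $(\Lambda_{j_1}\cdots\Lambda_{j_m})^{-1}$. We have shown that $t(\mathbf j)\mapsto\mathbf j$ is a Lipschitz map onto it. The product measure with weights proportional to $\Lambda_j^{-s}$ gives each cylinder a mass at most the $s$-th power of its diameter. So the sequence space has dimension at least $s$, and so does the set of points $t(\mathbf j)$. For the last assertion take $\Lambda_j=K_1^j$ and $J=4$. ∎

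## 4. The exceptional set for NARE in the critical case

Now let $(\alpha,c)=(0,1)$. Then $P=Q$ and $u^*=v^*=:h$. Put $H=\operatorname{diag}(h)P\operatorname{diag}(h)$ and $\xi^k=x^k/h-e$. The iteration becomes
$$\eta^k=H\xi^k,\qquad \xi^{k+1}=\frac{\eta^k}{e-\eta^k},\qquad x^{k+1}=\frac h{e-\eta^k}.\tag{10}$$

The positive matrix $H$ has spectral radius $1$. Choose $\varphi,\psi>0$ with $H\varphi=\varphi$, $\psi^TH=\psi^T$ and $\psi^Te=\psi^T\varphi=1$. Then $H^l=\varphi\psi^T+O(\theta^l)$ for a constant $\theta\in(0,1)$, which we may increase when needed. Set
$$\lambda_k=\psi^T\dot\xi^k=\psi^T\dot\eta^k,\qquad S_k=\lambda_0+\dots+\lambda_k.$$
Because $H>0$, every entry satisfies $\dot\eta_i^k\asymp\lambda_k$.

We first estimate a stretch of positive iterates.

**Lemma 7.** *Suppose that at some $t$ the vectors $x^k,\dots,x^{k+L+1}$ are finite and positive, and $x^{k+L+1}\not\le h$. Then, for $0\le l\le j\le L$,*
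$$\sum_{\nu=0}^L\|\eta^{k+\nu}\|^2\lesssim1,\qquad \|\eta^{k+j}\|\lesssim\theta^j+\frac1{L+1-j},\qquad \lambda_{k+l}\lesssim\lambda_{k+j}\lesssim(L+1)^2\lambda_k.$$

*Proof.* Shift the indices so that $k=0$. Positivity gives $-He\le\eta^j<e$ for $j\le L$. For $j<L$ it also gives $\|x^{j+1}\|\lesssim1$, so $1-\eta_i^j\asymp1$. By Lemma 1, each $\eta^j$ has a positive entry.

Put $\sigma_j=\psi^T\eta^j$. For $j<L$,
$$\sigma_{j+1}-\sigma_j=\sum_i\psi_i\frac{(\eta_i^j)^2}{1-\eta_i^j},\tag{11}$$
and summation proves the first estimate. Jensen's inequality gives $\sigma_{j+1}\ge\sigma_j/(1-\sigma_j)$. So if $\sigma_j>0$, then $1/\sigma_{j+1}\le1/\sigma_j-1$. Since $\sigma_L<1$, we get $\sigma_j<1/(L+1-j)$.

Let $j<L$ and $\xi=\xi^{j+1}$, so that $\xi\ge\eta^j$. As $H\xi$ has a positive entry and $H>0$, we have $H\xi_+\gtrsim H\xi_-$. Therefore
$$\psi^T\eta_-^{j+1}\le\theta\,\psi^T\xi_-\le\theta\,\psi^T\eta_-^j,$$
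and $\|\eta_-^j\|\lesssim\theta^j$. Together with the bound on $\sigma_j$, this proves the second estimate. It also gives $\lambda_l\lesssim\lambda_j$, because $\lambda_{j+1}\ge\lambda_j(1+\|\eta_-^j\|)^{-2}$.

For the upper bound write $\eta^j=\sigma_j\varphi+a^j$ and $\dot\eta^j=\lambda_j(\varphi+g^j)$. We have
$$\eta^{j+1}=H\eta^j+O(\|\eta^j\|^2),\qquad \dot\eta^{j+1}=H\dot\eta^j+O(\lambda_j\|\eta^j\|).$$
Applying $I-\varphi\psi^T$ and using $\lambda_l\lesssim\lambda_j$ gives
$$\|a^j\|\lesssim\theta^j+\sum_{l<j}\theta^{j-l}\|\eta^l\|^2,\qquad \|g^j\|\lesssim\theta^j+\sum_{l<j}\theta^{j-l}\|\eta^l\|.$$
Hence $\epsilon_j=\|a^j\|+\|g^j\|^2+\|\eta^j\|^2$ satisfies $\sum_j\epsilon_j\lesssim1$.

Put $b=\sum_i\psi_i\varphi_i^2$. Then
$$\frac{\lambda_{j+1}}{\lambda_j}=\sum_i\frac{\psi_i(\varphi_i+g_i^j)}{(1-\eta_i^j)^2}=1+2b\sigma_j+O(\epsilon_j).$$
When $\sigma_j>0$, equation (11) gives
$$\sigma_{j+1}-\sigma_j\ge\frac{b\sigma_j^2-O(\sigma_j\|a^j\|)}{1+\|\eta^j\|},$$
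and, as $\sigma_j$ is increasing, $\log(\sigma_{j+1}/\sigma_j)\ge b\sigma_j-O(\epsilon_j)$. So the terms with $\sigma_j\ge1/(L+1)$ contribute at most $\log(L+1)+O(1)$ to $b\sum_{j<L}(\sigma_j)_+$. The other terms contribute at most $b$. Thus $\log(\lambda_j/\lambda_0)\le2\log(L+1)+O(1)$. ∎

**Theorem 8.** *Let $n\ge2$ and $(\alpha,c)=(0,1)$. There is $s_->1/2$, depending only on $P$, such that the $t$ giving bounded nonconvergent sequences form a set of dimension at least $s_-$.*

*Proof.* Apply Lemma 7 to the positive vectors $x^{k+1},\dots,x^{k+j-1}$ of a block. It gives $\lambda_{k+j-2}\lesssim j^2\lambda_{k+1}$. The three remaining steps increase $\lambda$ by at most a bounded factor. So (9) holds with $\Lambda_j=K_2j^2$, where $K_2\lesssim1$.

The series $\sum\Lambda_j^{-1/2}$ diverges. Hence $\sum_{j=3}^J\Lambda_j^{-s}\ge1$ for some $J$ and some $s>1/2$, and Theorem 6 applies. ∎

We turn to the upper bound, for which the argument of Theorem 4 gives nothing since $\rho=1$. We shall show instead that around each of its points, $E$ has holes at a fixed proportion of scales.

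Call $k$ a *crossing* for $t$ if some entry of $\eta^k$ exceeds $1$, that is, if $x^{k+1}$ has a negative entry.

**Lemma 9.** *Every $t\in E$ has infinitely many crossings, and $S_k\lesssim\lambda_k$ at each of them.*

*Proof.* By Lemma 1, $x^k\not\le h$ and $\eta^k$ has a positive entry for every $k$. If there were finitely many crossings, Lemma 7 would give $\eta^k\to0$, contradicting $t\in E$.

Write $\xi=\xi^{k+1}$. Since $H\xi$ has a positive entry, $\max_j\xi_j\gtrsim\|\xi\|$. From $\dot\xi_j=(1+\xi_j)^2\dot\eta_j^k$ we obtain
$$\lambda_{k+1}\gtrsim(1+\|\xi^{k+1}\|^2)\lambda_k.\tag{12}$$

Consider
$$W_k=\sum_j\psi_j\frac{(\eta_j^k)^2}{\dot\eta_j^k}=\sum_j\psi_j\frac{\xi_j^2}{\dot\xi_j}.$$
Then $W_k\asymp\|\eta^k\|^2/\lambda_k$, and (12) gives $W_{k+1}\lesssim1/\lambda_k$. With $\tau_i=\eta_i^{k+1}/\dot\eta_i^{k+1}$, expanding the square shows that
$$W_k-W_{k+1}=\sum_{i,j}\psi_iH_{ij}\frac{(\xi_j-\tau_i\dot\xi_j)^2}{\dot\xi_j}\ge0.$$

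At a crossing, choose $i$ with $\tau_i>0$ and $j$ with $\eta_j^k>1$. Then $\xi_j<0$, so this one term is
$$\gtrsim\frac{\xi_j^2}{\dot\xi_j}=\frac{(\eta_j^k)^2}{\dot\eta_j^k}\gtrsim\frac1{\lambda_k}\gtrsim W_{k+1}.$$
Thus $F_k=1/W_k$ is nondecreasing and grows by at least a fixed factor greater than $1$ at every crossing. Moreover $\lambda_k\lesssim F_{k+1}$ and $\lambda_k\asymp\|\eta^k\|^2F_k$.

Let $k<k'$ be consecutive crossings. The vectors $x^{k+2},\dots,x^{k'}$ are positive, so Lemma 7 gives $\sum_{k+2\le l<k'}\lambda_l\lesssim F_{k'}$. The at most two other terms with $k\le l<k'$ are also $\lesssim F_{k'}$. The indices before the first crossing are handled in the same way.

Summing a geometric series gives $S_{k'}-\lambda_{k'}\lesssim F_{k'}$ at every crossing $k'$. Finally $F_{k'}\lesssim\lambda_{k'}$, because $\|\eta^{k'}\|>1$. ∎

Call $r>0$ a *$\tau$-radius* for $t$ if $(t-r,t+r)$ contains an interval of length $\tau r$ disjoint from $E$.

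**Lemma 10.** *For each $\delta>0$ there is $\tau>0$, depending only on $\delta$ and $P$, with the following property. If $k\ge1$, $\eta^k$ has at most $n$ poles in $I=(t-r,t+r)$, and $\operatorname{Im}\eta^k(t+\mathrm ir)\ge\delta e$, then $r$ is a $\tau$-radius for $t$.*

*Proof.* The vectors $\zeta^L=e-z^L/h>0$ tend to zero and satisfy $\zeta^{L+1}=H\zeta^L+O(\|\zeta^L\|^2)$. Hence $\psi^T\zeta^{L+1}/\psi^T\zeta^L\to1$. Also, for fixed $l$,
$$\zeta^{L+l}=(\psi^T\zeta^L)\big(\varphi+O(\theta^l)+o(1)\big).$$
It follows that $\zeta^L/\psi^T\zeta^L\to\varphi$, and so
$$\kappa_L:=\max_i\frac{z_i^{L+2}-z_i^L}{h_i-z_i^L}\to0.\tag{13}$$

Let $\tilde x^L(s)$ be the iterates from the line $\operatorname{Re}x^k(t+\mathrm ir)+s\operatorname{Im}x^k(t+\mathrm ir)$. Its direction $\tilde d>0$ satisfies $P\tilde d\ge\delta e/\|h\|$. Fix an index $j$, and put $f=x_j^{k+L}-h_j$ and $\tilde f=\tilde x_j^L-h_j$. Then $f(t+\mathrm ir)=\tilde f(\mathrm i)$, and (6) gives $|\{\tilde f>0\}|\le\|h\|\kappa_L/\delta$.

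For a Herglotz function $f$, the bounded harmonic function $1-\pi^{-1}\arg f$ is the Poisson integral of the indicator of $\{f>0\}$. The Poisson kernel at $t+\mathrm ir$ is at least $1/(2\pi r)$ on $I$, and the kernel at $\mathrm i$ is at most $1/\pi$. Therefore
$$|I\cap\{f>0\}|\le2r\|h\|\kappa_L/\delta.$$
By (13), fix $L=L(\delta)$ so that this is at most $r/n$. Then $x^{k+L}<h$ on a subset of $I$ of measure at least $r$.

If $\eta^l$ has $N$ poles in $I$, each entry of $\xi^{l+1}$ has at most $N+1$ poles and $N+1$ zeros there. So $\eta^{l+1}$ has at most $n(N+1)$ poles in $I$. The subset just found thus consists of a number of intervals bounded in terms of $n$ and $L$. By Lemma 1 they are disjoint from $E$, and we take the longest. ∎

The next lemma is a form of the mean porosity theorem of Koskela and Rohde [12]. We include its short proof on the line.

**Lemma 11.** *Let $\tau,\kappa\in(0,1)$. Suppose that for every $t\in E$ and all sufficiently small $r$, the $\tau$-radii for $t$ in $(r,1)$ have $ds/s$-measure at least $\kappa\log(1/r)$. Then $\dim E\le1-\varepsilon$, where $\varepsilon>0$ depends only on $\tau$ and $\kappa$.*

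*Proof.* For $t\in E$ and large $N$, at least $\kappa N$ of the numbers $2^{-j}$, $0\le j\le N$, are $\tau/2$-radii. Let
$$U_j=\{s:\tau2^{-j-3}\le\operatorname{dist}(s,E)<2^{-j}\}.$$
Mark a dyadic interval $I$ of length $2^{-j}$ if its concentric triple meets $U_j$ in measure at least $\tau|I|/4$. The middle halves of the holes show that $t$ lies in at least $\kappa N$ marked intervals of length at least $2^{-N}$.

The sets $U_j$ have overlap bounded in terms of $\tau$. So the marked subintervals of any dyadic interval $J$ have total length at most $K_\tau|J|$, and at most half of $J$ is covered by more than $2K_\tau$ of them.

Iterating this inside a unit dyadic interval shows that the points covered $\kappa N$ times by marked intervals of length at least $2^{-N}$ have measure $O(2^{-\varepsilon N})$. They form a union of $O(2^{(1-\varepsilon)N})$ intervals of length $2^{-N}$. Every point of $E$ in the unit interval belongs to this union for all large $N$. ∎

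**Theorem 12.** *Let $(\alpha,c)=(0,1)$. There is $s_+<1$, depending only on $P$, such that $\dim E\le s_+$.*

*Proof.* Fix $t\in E$. Quantities without an argument are evaluated at $t$.

*Step 1: distance to the poles.* Let $\ell_k$ be the distance from $t$ to the poles of $\eta^k$, so $\ell_0=\infty$. At a pole $s$ of $\eta^{k+1}$ we have $\eta_i^k(s)=1$ for some $i$. Lemma 2(ii) and (12) give
$$\frac1{|s-t|}-\frac1{\ell_k}\le\frac{\dot\eta_i^k}{|1-\eta_i^k|}=(\dot\eta_i^k\,\dot\xi_i^{k+1})^{1/2}\lesssim\lambda_{k+1}.$$
Choose $K\lesssim1$ so that $1/\ell_k\le KS_k$ and $\dot\eta_i^k\le K\lambda_k$ for all $k,i$. Put $r_k=1/(KS_k)$.

By Lemma 9, $S_k/S_{k-1}$ exceeds a fixed constant greater than $1$ at every crossing $k\ge1$. In particular $r_k\downarrow0$.

*Step 2: two sources of holes.* Let $k\ge1$ and $r_k<r\le r_{k-1}$. Then $\eta^{k-1}$ has no pole in $(t-r,t+r)$, so $\eta^k$ has at most $n$ poles there. By Lemma 2(ii) and $r\dot\eta_i^{k-1}\le1$,
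$$\operatorname{Im}\xi_i^k(t+\mathrm ir)\ge\frac{r\dot\eta_i^{k-1}/2}{(|1-\eta_i^{k-1}|+r\dot\eta_i^{k-1})^2}\ge\frac18\min(r\dot\xi_i^k,1).$$
Thus every entry of $\operatorname{Im}\eta^k(t+\mathrm ir)$ is $\gtrsim\lambda_k/S_k$, and Lemma 10 yields:

(A) If $\lambda_k\ge\delta S_k$, all $r\in(r_k,r_{k-1}]$ are $\tau$-radii, with $\tau$ depending only on $\delta$ and $P$.

For a small constant $\delta_0\in(0,1/2]$ depending only on $P$, we also have:

(B) If $\|\eta^{k-1}\|\le\delta_0\lambda_{k-1}/S_{k-1}$, all $r\in(r_k,r_{k-1}]$ are $\frac12$-radii.

Indeed, the hypothesis gives $\lambda_k\le4\lambda_{k-1}$, so $r\ge r_{k-1}/5$. For $t-r<s<t-r/2$, Lemma 2(ii) gives $\eta^{k-1}(s)\le\eta^{k-1}-r\dot\eta^{k-1}/4$. This is negative if $\delta_0$ is small, and then $s\notin E$ by Lemma 1.

*Step 3: counting scales.* Let $1\le k<k'$ be consecutive crossings and $N=k'-k$. By (12) and Lemma 7, $\lambda_l\lesssim\lambda_j$ for $k\le l\le j\le k'$. With Lemma 9 this gives
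$$\lambda_j/S_j\gtrsim1/(j-k+1)\qquad(k\le j\le k').$$
Lemma 7 also gives $\|\eta^j\|\lesssim\theta^{j-k}+1/(k'-j)$ for $k+2\le j<k'$.

Hence there are an integer $j_0\ge2$ and $\varepsilon_0\in(0,1/2)$, depending only on $P$, such that (B) applies to the index $j+1$ whenever $j_0\le j-k\le\varepsilon_0N$. Statement (A) applies, with a fixed $\delta$, to the indices $k\le j\le\min(k+j_0,k')$. Put
$$m=\min\big(k'-1,\ k+\max(j_0,\lfloor\varepsilon_0N\rfloor)\big).$$
Then all of $(r_m,r_{k-1}]$ consists of $\tau$-radii, for a fixed $\tau>0$.

If $m<k'-1$, the estimates above and Lemma 7 give
$$S_{k-1}\lesssim\lambda_{k+2},\qquad S_m\gtrsim N\lambda_{k+2},\qquad S_{k'-1}\lesssim N^3\lambda_{k+2}.$$
So $S_{k'-1}/S_m\lesssim N^2\lesssim(S_m/S_{k-1})^2$. Since $S_m/S_{k-1}$ is bounded away from $1$, it follows that
$$\log\frac{r_m}{r_{k'-1}}\lesssim\log\frac{r_{k-1}}{r_m}.$$
This is trivial if $m=k'-1$.

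Thus, as $r$ decreases from $r_{k-1}$ to $r_{k'-1}$, an initial fixed proportion of the logarithmic length consists of $\tau$-radii. These ranges partition a punctured neighbourhood of $0$, so Lemma 11 applies with constants depending only on $P$. ∎

We can now remove the zero initial guess from the NBGS–Newton method [18, Algorithm 2.1].

**Corollary 13.** *For all admissible $(\alpha,c)$ and almost every $v^{(0)}\in\mathbb R^n$, there is $k_1$ such that, for every $k_0\ge k_1$, Newton's method for (2) started at the $k_0$-th NBGS iterate is well defined and converges to $w^*$.*

*Proof.* Outside the critical case, combine Theorem 3 with the local convergence of Newton's method.

In the critical case, (6) and (13) show that for almost every initial vector, eventually $0<w^{(k)}<w^*$. We finish with a standard cone argument (cf. [6]). Let $\Phi>0$ span the kernel of $R'(w^*)$, and let $\mathcal B=-\frac12R''$, a nonnegative symmetric bilinear map. For large $k$, the error $f=w^*-w$ of $w=w^{(k)}$ satisfies $0<f\le\tau\Phi\le w^*$ for some $\tau$.

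Then $R'(w)\Phi=2\mathcal B(f,\Phi)>0$, so $R'(w)$ is a nonsingular M-matrix. The next Newton error is $f^+=R'(w)^{-1}\mathcal B(f,f)$, and it satisfies $0<f^+\le\frac\tau2\Phi$. Induction completes the proof. ∎

**Remark.** In the critical case, a double Newton step from $0\le w<w^*$ has error $\hat f=2f^+-f$, which satisfies $R'(w^*)(f+\hat f)+2\mathcal B(f,\hat f)=0$. Multiplying by a positive left null vector of $R'(w^*)$ shows that $\hat f\ge0$ forces $\hat f=0$. This proves the claim in Section 1 that an inexact double step leaves the box.

## 5. An example

Take $n=1$ and $(\alpha,c)=(0,1)$, so that $P=Q=1/4$ and $h=2$. On the line $v^{(0)}=4t$,
$$x^k(t)=\frac{2(k-1)}k+\frac{k^{-2}}{\frac{k+1}{2k}-t}.$$
Here $m^k=k^{-2}$ and $z^{k+2}-z^k=4/(k(k+2))$, so the inequality in (6) loses a factor of less than $4$. Every sequence that does not break down converges to $2$. Thus $E$ is empty, and the assumption $n\ge2$ in Theorems 6 and 8 is needed.

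## 6. Conclusion

The NBGS iteration converges to the minimal positive solution from almost every real initial vector, even in the critical case. For $n\ge2$ it has bounded nonconvergent sequences on every line with a nonnegative direction. The exceptional set on such a line has dimension in $(0,1)$, and in $(1/2,1)$ in the critical case.

These results assume exact arithmetic and do not certify any particular initial vector. The bounds $s_\pm$ depend on the quadrature rule, and we have not determined the exact dimension.
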